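# The facets of the maximum stable set problem with weights on vertex-subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph and $\mathcal S$ a family of nonempty sets of vertices. The polytope $P(G,\mathcal S)$ models the choice of a stable set together with some of the members of $\mathcal S$ that it meets. Campêlo et al. introduced three families of inequalities for this polytope and gave sufficient conditions for them to induce facets. We prove that, for every $G$ and $\mathcal S$, the facets of $P(G,\mathcal S)$ can be read from a single stable set polytope, whose graph is obtained by attaching to $G$ one odd cycle per member of $\mathcal S$. Variable bounds aside, they correspond bijectively to the facets that are constant on each attached cycle. We also give necessary and sufficient facet conditions, one of them a rank condition, for a weighted family containing the three known ones. Finally, we show that separating each of the three families is $\Sigma_2^p$-complete, which confirms two conjectures of those authors.

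*Keywords:* Maximum stable set; Integer programming; Facets; Separation

## 1. Introduction

This work concerns the *maximum stable set problem with weights on vertex-subsets* (STABws). An instance consists of a graph $G=(V,E)$ and a family $\mathcal S$ of nonempty subsets of $V$, called *structures*, each with a nonnegative weight. A stable set earns the weight of every structure that it meets, and the total is to be maximized. The problem appears in column generation for vertex coloring: it becomes the pricing problem once the master problem has cuts bounding from below the number of colors used on given sets of vertices [10].

Campêlo, Campos, Corrêa, Delle Donne, Marenco and Mydlarz [3] began the study of the associated polytope $P(G,\mathcal S)$. They derived some of its facets from stable set polytopes, and asked for a fuller account of this connection. Their main results [3, Theorems 3–5] are sufficient conditions for the *α-inequalities*, the *outer-set inequalities* and the *cell inequalities* to induce facets. Each involves the connectivity of a graph of "safe pairs", in the manner of Chvátal's theorem on critical edges [4]. They conjectured that the last two families are hard to separate. We know of no later improvement of these results.

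We strengthen them in three ways.

- Theorem 1 applies to every instance and to every inequality other than a variable bound. Such an inequality induces a facet of $P(G,\mathcal S)$ if and only if an explicit companion inequality induces a facet of $STAB(\Gamma)$. Here $\Gamma$ is a graph of linear size that depends only on the instance.
- Theorem 2 gives necessary and sufficient conditions, on the original vertex set, for a weighted family that contains the three families of [3] and allows overlapping structures. Theorems 3–5 deduce exact versions of the three theorems of [3].
- Theorem 6 shows that the three separation problems are $\Sigma_2^p$-complete, even for a single structure of size two and for facet-inducing inequalities.

We do not classify the facets of stable set polytopes, which form the case $\mathcal S=\emptyset$. Accordingly, one condition in Theorem 2 concerns the rank of a matrix. Example 2 shows that essentially arbitrary rank conditions arise even for complete multipartite graphs.

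The closest precedent for Theorem 1 is due to Doignon, Fiorini and Joret [6]. They use odd subdivisions of edges, which go back to Wolsey [14], to relate a class of facets of the linear ordering polytope to stable set facets. In their setting a penalty is paid for choosing both ends of an edge, and our odd cycles play a similar role for sets of any size. Barahona and Mahjoub [1] attach an odd cycle to a two-vertex cutset in order to compose stable set polytopes. The bilevel nature of separation is studied in [12] and, for the rank inequalities of the stable set polytope, in [5].

Section 2 recalls the formulation, and Section 3 proves the correspondence with $STAB(\Gamma)$. Section 4 treats the families of facets and Section 5 their separation. Section 6 lists some open questions.

## 2. Integer programming formulation

For a vector $x$ and a set $A$, write $x(A)=\sum_{v\in A}x_v$. Let $x^A$ be the characteristic vector of $A$, and let $\alpha(A)$ be the stability number of the subgraph induced by $A$. The formulation of [3] maximizes a nonnegative combination of the variables $y_S$ subject to

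$$x_u+x_v\le 1\qquad \forall\, uv\in E, \tag{1}$$

$$y_S\le x(S)\qquad \forall\, S\in\mathcal S, \tag{2}$$

$$x\in\{0,1\}^V,\quad y\in\{0,1\}^{\mathcal S}. \tag{3}$$

**Definition 1.** $P(G,\mathcal S)$ is the convex hull of the solutions of (1)–(3), and $STAB(G)=P(G,\emptyset)$.

The polytope is full-dimensional [3, Theorem 1(i)]. A *bound* is a positive multiple of an inequality stating that one variable is at least $0$ or at most $1$. For a stable set $I$, let $p^I$ be the solution with $x=x^I$ in which $y_S=1$ exactly when $I\cap S\neq\emptyset$. Let $e_S$ be the unit vector of $y_S$. The following facts are essentially Lemmas 1 and 2 of [3].

**Lemma 1.** *Consider an inequality $\pi x+\mu y\le b$.*

(i) *If it induces a facet of $P(G,\mathcal S)$ and is not a bound, then each variable takes both values $0$ and $1$ on the solutions in the facet, and $\mu\ge0$. If moreover $\mathcal S=\emptyset$, then $\pi\ge 0$.*

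(ii) *Suppose that $b>0$ and that $\mu$ vanishes outside $\mathcal S'\subseteq\mathcal S$. Then the inequality induces a facet of $P(G,\mathcal S)$ if and only if it induces a facet of $P(G,\mathcal S')$.*

**Proof.** (i) A facet on which a variable is constant is induced by a bound. For the signs, take a solution in the facet where the variable equals $1$, and lower that variable to $0$.

(ii) The face of $P(G,\mathcal S)$ projects onto the face of $P(G,\mathcal S')$, which gives necessity. Conversely, as $b>0$, the facet of $P(G,\mathcal S')$ lies in no hyperplane $x_v=0$. So each $S\notin\mathcal S'$ is met by one of its solutions, which can be extended with either value of $y_S$. Each such $S$ thus adds one dimension to the face. □

## 3. Relations to the stable set polytope

**Definition 2.** The graph $\Gamma=\Gamma(G,\mathcal S)$ is obtained from $G$ as follows. For each structure $S=\{v_1,\dots,v_n\}$, add a cycle $C_S$ on new vertices $c_0,c_1,\dots,c_{2n}$, in this order. Join $v_i$ to $c_{2i-1}$ and $c_{2i}$, for $i=1,\dots,n$.

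We write the points of $STAB(\Gamma)$ as $(x,z)$, where $z$ is indexed by the new vertices. Every linear inequality in $(x,y)$ can be written in exactly one way as

$$wx-\sum_{S\in\mathcal S}\mu_S\big(x(S)-y_S\big)\le b. \tag{4}$$

We define its *companion* to be

$$wx+\sum_{S\in\mathcal S}\mu_S\,z(C_S)\le b+\sum_{S\in\mathcal S}\mu_S|S|. \tag{5}$$

The companions are precisely the inequalities whose coefficients are constant on each cycle $C_S$.

**Lemma 2.** (i) *For $A\subseteq S$, a largest stable subset of $C_S$ with no neighbor in $A$ has $|S|-|A|+\min\{1,|A|\}$ vertices.*

(ii) *The differences of the characteristic vectors of the maximum stable sets of an odd cycle $C$ span $\{z:z(C)=0\}$.*

**Proof.** (i) The case $A=\emptyset$ is clear. Otherwise, deleting the neighbors of $A$ from $C_S$ leaves a bipartite graph on $2(|S|-|A|)+1$ vertices, which has a stable set of size $|S|-|A|+1$. No stable set is larger, since these vertices are covered by $c_0$ and $|S|-|A|$ edges.

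(ii) Given an edge of $C$, label the cycle $d_0,\dots,d_{2n}$ so that this edge is $d_0d_{2n}$. Adding either of its ends to $\{d_2,d_4,\dots,d_{2n-2}\}$ gives a maximum stable set. The resulting differences, one per edge, span the stated space. □

**Theorem 1.** *Let $G$ and $\mathcal S$ be arbitrary, and suppose that (4) is not a bound. Then (4) is valid and facet-inducing for $P(G,\mathcal S)$ if and only if (5) is valid and facet-inducing for $STAB(\Gamma)$.*

**Proof.** Define the affine map $\Phi(x,z)=(x,y)$ by
$$y_S=x(S)+z(C_S)-|S|.$$
Substituting this expression into (4) gives (5). The kernel $K$ of the linear part of $\Phi$ is the direct sum of the spaces $K_S$ of vectors supported on $C_S$ with coordinate sum zero. Hence
$$|V(\Gamma)|=\dim K+|V|+|\mathcal S|.$$
We identify the stable sets of $\Gamma$ with their characteristic vectors.

**Claim 1:** *If $J$ is stable in $\Gamma$ and $I=J\cap V$, then $\Phi(J)=p^I-\sum_S t_Se_S$ with all $t_S\ge0$. Moreover, every solution of (1)–(3) equals $\Phi(J)$ for some stable set $J$ of $\Gamma$.* By Lemma 2(i), the coordinate $|I\cap S|+|J\cap C_S|-|S|$ of $\Phi(J)$ is at most $\min\{1,|I\cap S|\}$. Conversely, given a solution $(x^I,y)$, the same lemma lets us extend $I$ by exactly $|S|-|I\cap S|+y_S$ vertices of each $C_S$.

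If (5) has a single nonzero coefficient, then $\mu=0$ and (5) coincides with (4). So (5) is not a bound either, and by Lemma 1(i) each side of the equivalence implies $\mu\ge0$. For $\mu\geq 0$, Claim 1 shows that (4) is valid exactly when (5) is valid. We may therefore assume that both are valid and have nonzero left-hand sides. Let $F$ and $F'$ be the proper faces that they induce in $P(G,\mathcal S)$ and $STAB(\Gamma)$. Claim 1 gives $F\subseteq\Phi(F')$.

**Claim 2:** *If $F$ is a facet, so is $F'$.* Let $L$ be the linear space parallel to $F'$. We show that $K_S\subseteq L$ for every $S$.

- Suppose that $\mu_S>0$. By Lemma 1(i), $F$ contains a solution $(x^I,y)$ with $y_S=0$. Then $I\cap S=\emptyset$, since otherwise raising $y_S$ would violate (4). Choose a stable set $J\in F'$ mapped to this solution. Then $J\cap C_S$ is a maximum stable set of $C_S$, and replacing it by any other one keeps $J$ in $F'$. Lemma 2(ii) gives $K_S\subseteq L$.
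- Suppose that $\mu_S=0$, and let $c\in C_S$. As $c$ has at most one neighbor in $V$, Lemma 1(i) and Claim 1 give a stable set $J\in F'$ such that $c$ has no neighbor in $J\cap V$. Both $J\setminus C_S$ and $(J\setminus C_S)\cup\{c\}$ lie in $F'$. So $L$ contains the unit vector of each $c\in C_S$.

Thus $K\subseteq L$, and
$$\dim F'=\dim K+\dim\Phi(F')\ge\dim K+\dim F=|V(\Gamma)|-1.$$

**Claim 3:** *If $F'$ is a facet, so is $F$.* Let $J\in F'$ be a stable set, and write $\Phi(J)=p^I-\sum_S t_Se_S$ as in Claim 1. This point satisfies (4) with equality, while $p^I$ satisfies (4). Hence $p^I\in F$, and $t_S=0$ whenever $\mu_S>0$.

Now let $\mu_S=0$. By Lemma 1(i), some stable set $J'\in F'$ meets $S$. For $I'=J'\cap V$, both $p^{I'}$ and $p^{I'}-e_S$ lie in $F$, so $e_S$ is parallel to $F$. It follows that $\Phi(F')$ lies in the affine hull of $F$. Therefore
$$\dim F\ge\dim F'-\dim K=|V|+|\mathcal S|-1.$$

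Claims 2 and 3 prove the theorem. □

**Corollary 1.** *Leaving aside the facets induced by bounds, taking companions is a bijection from the facets of $P(G,\mathcal S)$ to the facets of $STAB(\Gamma)$ with constant coefficients on each $C_S$.*

**Proof.** By Theorem 1, it remains to examine the companions of the bounds. A bound on $x_v$ is its own companion, and the companion of $y_S\ge0$ is not valid. The companion of $y_S\le1$ is $x(S)+z(C_S)\le|S|+1$. This is the sum of $|S|$ triangle inequalities and $z_{c_0}\le1$, so it induces no facet. □

A minimal description of $STAB(\Gamma)$ therefore yields a complete description of $P(G,\mathcal S)$ by selecting and rewriting inequalities and adding the bounds. Only bounds can be redundant in the result. For instance, constraint (2) corresponds to the odd cycle inequality $z(C_S)\le|S|$.

## 4. General facets of $P(G,\mathcal S)$

We now consider the inequalities (4) in which each nonzero $\mu_S$ is the largest value of $w$ on $S$. For these, facetness can be decided on the original vertex set.

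### 4.1. Weighted cell inequalities

Let $\mathcal S'\subseteq\mathcal S$. This family may be empty, and its members may overlap. Let $w\in\mathbb R_+^V$ have a nonempty support $W$ that meets every member of $\mathcal S'$, and put $\mu_S=\max_{v\in S}w_v$.

Let $H$ be obtained from $G$ by turning each member of $\mathcal S'$ into a clique. Let $b>0$ be the maximum of $w(I)$ over the stable sets $I$ of $H$, and let $\mathcal M$ be the family of those attaining it. We call

$$wx-\sum_{S\in\mathcal S'}\mu_S\big(x(S)-y_S\big)\le b \tag{6}$$

the *weighted cell inequality* of $\mathcal S'$ and $w$.

**Proposition 1.** *The weighted cell inequality (6) is valid for $P(G,\mathcal S)$.*

**Proof.** It suffices to consider the points $p^I$, where the left-hand side equals
$$g(I)=w(I)-\sum_{S\in\mathcal S'}\mu_S\max\{|I\cap S|-1,\,0\}.$$
Call $S\in\mathcal S'$ *crowded* in $I$ if $|I\cap S|\ge2$. For $v\in I$,

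$$g(I\setminus\{v\})=g(I)-w_v+\sum\{\mu_S: v\in S,\ S\text{ crowded in }I\}. \tag{7}$$

So deleting a vertex of a crowded structure does not decrease $g$. Repeated deletions lead to a stable set of $H$, on which $g\le b$. □

Following [3], call a pair $u,v\in W$ *safe* if there are $I_u,I_v\in\mathcal M$ with $I_u\setminus I_v=\{u\}$ and $I_v\setminus I_u=\{v\}$. For $S\in\mathcal S'$, a safe pair $u,v\in S$ is an *$S$-pair* if

- $uv\notin E$,
- $w_u=w_v=\mu_S$, and
- no other member of $\mathcal S'$ contains both $u$ and $v$.

Let $D_S$ be the union of the $S$-pairs. Let $G^{\rm link}$ be the graph on $W$ in which two vertices are adjacent if they form a safe pair or lie in a common set $D_S$. Denote its components by $X_1,\dots,X_m$. Finally, let $M$ be the matrix with entries $|I\cap X_j|$, with a row for each $I\in\mathcal M$ and a column for each $j$.

**Theorem 2.** *The weighted cell inequality (6) induces a facet of $P(G,\mathcal S)$ if and only if*

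(a) *every vertex of $V\setminus W$ belongs to a member of $\mathcal M$,*

(b) *every $S\in\mathcal S'$ has an $S$-pair, and*

(c) *$M$ has rank $m$.*

*In particular, (a) and (b) suffice when $G^{\rm link}$ is connected.*

**Proof.** By Lemma 1(ii) we may assume $\mathcal S=\mathcal S'$. Call a stable set $I$ of $G$ *tight* if $g(I)=b$. Since every $\mu_S$ is positive, the solutions in the face are the points $p^I$ with $I$ tight. The tight sets with no crowded structure are exactly the members of $\mathcal M$.

For $(w',\mu')\in\mathbb R^V\times\mathbb R^{\mathcal S}$, define $g'$ by the formula for $g$, so that (7) also holds for $g',w',\mu'$. Call $(w',\mu')$ *null* if $g'$ vanishes on all tight sets. As $b>0$, the face is a facet exactly when no nonzero linear form vanishes on it, that is, when $(0,0)$ is the only null vector.

**Claim 1:** *Let $I$ be tight, let $S$ be crowded in $I$, and let $v\in I\cap S$. Then $I\setminus\{v\}$ is tight, $w_v=\mu_S$, and no other crowded structure contains $v$.* This follows from (7), because $g(I\setminus\{v\})\le b$, $w_v\le\mu_S$, and all entries of $\mu$ are positive.

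**Claim 2:** *A vertex $v\in S$ lies in $D_S$ if and only if it lies in a tight set in which $S$ is crowded.* Let $u,v$ be an $S$-pair. The set $I_u\cup I_v$ is stable in $G$. A structure crowded in it must contain both $u$ and $v$, so $S$ is the only one. Thus $g(I_u\cup I_v)=b+w_v-\mu_S=b$.

Conversely, let $u,v\in I\cap S$ be distinct, with $I$ tight. While some vertex of $I\setminus\{u,v\}$ lies in a crowded structure, delete it. The set stays tight by Claim 1, and in the end each crowded structure meets it in exactly $\{u,v\}$. By Claim 1 again, $w_u=w_v=\mu_S$, no other structure contains both vertices, and deleting either of them gives a member of $\mathcal M$. So $u,v$ is an $S$-pair.

**Claim 3:** *$(w',\mu')$ is null if and only if $w'(I)=0$ for all $I\in\mathcal M$, and $w'_v=\mu'_S$ for all $S$ and all $v\in D_S$.* In the situation of Claim 1, equation (7) reads
$$g'(I\setminus\{v\})=g'(I)-w'_v+\mu'_S,$$
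and both sets are tight. By Claim 2, the pairs $(v,S)$ that occur in this situation are those with $v\in D_S$. This proves necessity. Sufficiency follows from the same identity by induction on $|I|$.

**Claim 4:** *Condition (c) holds if and only if $0$ is the only $w'\in\mathbb R^W$ that is constant on each $D_S$ and has $w'(I\cap W)=0$ for all $I\in\mathcal M$.* Such a vector takes equal values on each safe pair. So these vectors are exactly those that take a constant value $\lambda_j$ on each $X_j$, with $M\lambda=0$.

Assume (a)–(c), and let $(w',\mu')$ be null. Each $v\notin W$ lies in some $I\in\mathcal M$. Since $I\setminus\{v\}\in\mathcal M$ too, $w'_v=0$. Claims 3 and 4 now give $w'=0$, and then (b) gives $\mu'=0$.

Conversely, if a condition fails, Claim 3 provides a nonzero null vector. If (a) fails at $v$, take $w'=x^{\{v\}}$ and $\mu'=0$. If (b) fails at $S$, take $w'=0$ and $\mu'=e_S$. If (c) fails, extend a nonzero vector from Claim 4 by zeros, and let $\mu'_S$ be its value on $D_S$, or $0$ if $D_S=\emptyset$. □

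**Corollary 2.** *If $wx\le b$ induces a facet of $STAB(H)$, then (6) induces a facet of $P(G,\mathcal S)$ if and only if every $S\in\mathcal S'$ has an $S$-pair.*

**Proof.** The characteristic vectors of the members of $\mathcal M$ span $\mathbb R^V$. This gives (a) and, by Claim 4, also (c). □

### 4.2. Cell inequalities

Take $w=x^W$ and write $\alpha^S(W)$ for the stability number of $H[W]$. Then (6) becomes the *cell inequality*

$$\sum_{S\in\mathcal S'}y_S+x(W)\le\alpha^S(W)+\sum_{S\in\mathcal S'}x(S). \tag{8}$$

When the sets $S\cap W$ are pairwise disjoint, cancelling terms gives the form used in [3]:
$$\sum_{S\in\mathcal S'}y_S+x\Big(W\setminus\bigcup\mathcal S'\Big)\le\alpha^S(W)+\sum_{S\in\mathcal S'}x(S\setminus W).$$
Disjointness is implicit there. For example, if $W=\{v\}$ and two members of $\mathcal S'$ contain $v$, then $p^{\{v\}}$ violates this last form. Inequality (8) is valid in all cases.

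**Theorem 3.** *The cell inequality (8) induces a facet of $P(G,\mathcal S)$ if and only if* (a) *$\alpha^S(W\cup\{v\})>\alpha^S(W)$ for every $v\notin W$,* (b) *every $S\in\mathcal S'$ contains a nonadjacent safe pair that lies in no other member of $\mathcal S'$, and* (c) *$M$ has rank $m$.*

**Proof.** A vertex $v\notin W$ belongs to a member of $\mathcal M$ exactly when it extends a maximum stable set of $H[W]$. Now apply Theorem 2. □

Theorem 5 of [3] assumes (a), (b), and that the safe pairs which are edges of $G$ connect $W$. Its first two hypotheses are thus necessary, while the third is a special case of $m=1$. The difference already shows on forests.

**Example 1.** Let $G$ consist of $n$ disjoint paths $a_jt_ja'_j$, and let the only structure $S$ be the set of all leaves. For a nonempty $J\subseteq\{1,\dots,n\}$, let $W$ be the union of the paths indexed by $J$. The maximum stable sets of $H[W]$ are $T_J=\{t_j:j\in J\}$ and the sets obtained from it by replacing one $t_j$ with $a_j$ or $a'_j$.

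Every vertex outside $W$ extends $T_J$. The safe pairs are the pairs inside one path, so $D_S=S\cap W$ and $G^{\rm link}$ is connected. Hence all $2^n-1$ inequalities
$$y_S+\sum_{j\in J}x_{t_j}\le|J|+\sum_{j\notin J}(x_{a_j}+x_{a'_j})$$
induce facets. The connectivity hypothesis of [3] holds only for the $n$ of them with $|J|=1$.

**Example 2.** Let $A$ be a $0/1$ matrix with $n$ columns, none of them zero. Suppose that $A\mu=b\mathbf 1$ for some positive vector $\mu$ and some $b>0$. Let $G$ be complete multipartite, with one part for each row $i$, containing two vertices for each $j$ with $A_{ij}=1$. Let $S_j$ consist of the vertices created for column $j$, and put $w=\mu_j$ on $S_j$.

Then (6) reads $\sum_j\mu_jy_{S_j}\le b$. The members of $\mathcal M$ select one vertex from each pair of a single part, and $D_{S_j}=S_j$. By Claim 3 in the proof of Theorem 2, the inequality induces a facet exactly when $A$ has rank $n$. So every facet of a full-dimensional $0/1$ polytope with positive coefficients and right-hand side reappears here, although $H$ is perfect, being a join of matchings.

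Theorem 1 also identifies instances in which the cell inequalities suffice. The following ones are matching problems in the general sense of [8].

**Corollary 3.** *Suppose that $E$ is covered by a family $\mathcal K$ of cliques such that, for each vertex, the numbers of members of $\mathcal K$ and of $\mathcal S$ containing it add up to at most two. Then $P(G,\mathcal S)$ is described by the bounds, (2) and (8).*

**Proof.** The edges of $\Gamma$ are covered by $\mathcal K$, the triangles $v_ic_{2i-1}c_{2i}$, and the remaining edges of the cycles. Each vertex lies in at most two of these cliques, so $\Gamma$ is the line graph of a multigraph. By Edmonds' description of the matching polytope [7], all facets of $STAB(\Gamma)$ other than nonnegativity have $0/1$ coefficients.

By Theorem 1, each facet of $P(G,\mathcal S)$ not induced by a bound has a left-hand side $x(W)-\sum_{S\in\mathcal S'}(x(S)-y_S)$. The proof of Proposition 1 shows that its maximum is $\alpha^S(W)$. The inequality is therefore the sum of the constraints (2) for the members of $\mathcal S'$ that miss $W$ and, if $W\ne\emptyset$, the cell inequality for the other members. □

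### 4.3. Outer-set inequalities

Let $S\in\mathcal S$ and let $T\subseteq V\setminus S$ be nonempty. Let $k\in\mathbb Z_+$ satisfy $\alpha(T)\le k+1$, and $\alpha(T\setminus N(u))\le k$ for all $u\in S$. The *outer-set inequality* of [3] is

$$y_S+x(T)\le k+1. \tag{9}$$

Its left-hand side is that of (6) for $\mathcal S'=\{S\}$ and $w=x^{S\cup T}$. Safe pairs and $M$ refer to this choice, for which
$$b=\max\Big\{\alpha(T),\ 1+\max_{u\in S}\alpha(T\setminus N(u))\Big\}\le k+1.$$

**Theorem 4.** *The outer-set inequality (9) induces a facet of $P(G,\mathcal S)$ if and only if*

(a) *$\alpha(T)=k+1$,*

(b) *$\alpha(T\setminus N(u))=k$ for all $u\in S$,*

(c) *$S$ contains a nonadjacent safe pair,*

(d) *each $v\notin S\cup T$ has $\alpha(T\cup\{v\})=k+2$, or $\alpha((T\cup\{v\})\setminus N(u))=k+1$ for some $u\in S$, and*

(e) *$M$ has rank $m$.*

**Proof.** If (a) fails, then $y_S=1$ throughout the face. As (9) is not a bound, the face is not a facet. If (a) holds, then $b=k+1$, so (9) is a cell inequality and (c)–(e) are the conditions of Theorem 3. Finally, (e) then implies (b). Indeed, a vertex $u\in S$ with $\alpha(T\setminus N(u))<k$ lies in no member of $\mathcal M$, so it is isolated in $G^{\rm link}$ and gives a zero column of $M$. □

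Theorem 4 of [3] assumes (a)–(d) and that $T$ lies in one component of the graph of safe pairs. For $n\ge2$ and $J=\{1,\dots,n\}$, Example 1 is an outer-set facet whose vertices of $T$ all lie in different components.

### 4.4. The α-inequalities

Let $\mathcal S'\subseteq\mathcal S$ consist of disjoint structures, any two of which are completely joined in $G$, and let $\mathbb S$ be their union. Let $N(\mathcal S')$ be the set of vertices outside $\mathbb S$ adjacent to all of $\mathbb S$. Take $U\subseteq N(\mathcal S')$ with $U\cup\mathbb S\ne\emptyset$. For $u\in U$, let $\alpha_u$ be the maximum size of a stable subset of $U$ containing $u$. The *α-inequality* of [3], modeled on the external inequalities of [2], is

$$\sum_{u\in U}\frac{x_u}{\alpha_u}+\sum_{S\in\mathcal S'}y_S\le1. \tag{10}$$

For $j\ge1$ put $U_j=\{u\in U:\alpha_u=j\}$. Call a stable set *full* if, for some $j$, it consists of $j$ vertices of $U_j$.

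**Theorem 5.** *The α-inequality (10) induces a facet of $P(G,\mathcal S)$ if and only if* (a) *for each $v\in N(\mathcal S')\setminus U$ some full set contains no neighbor of $v$,* (b) *no member of $\mathcal S'$ is a clique, and* (c) *$x(U_j)\le j$ induces a facet of $STAB(G[U_j])$ whenever $U_j\neq\emptyset$.*

**Proof.** Put $w_u=1/\alpha_u$ on $U$, $w=1$ on $\mathbb S$, and $w=0$ elsewhere. In $H$, the set $\mathbb S$ is a clique completely joined to $U$. A stable subset of $U$ has weight at most $1$, with equality exactly when it is full. If $U\ne\emptyset$, its maximum stable sets are full. So $b=1$ and (10) is an instance of (6). The traces on $W$ of the members of $\mathcal M$ are the full sets and the singletons of $\mathbb S$.

We compare the conditions with those of Theorem 2. A vertex outside $W\cup N(\mathcal S')$ has a non-neighbor in $\mathbb S$, and the two form a member of $\mathcal M$. A vertex of $N(\mathcal S')\setminus U$ can only extend a full set. So the conditions (a) agree. Every pair in $\mathbb S$ is safe, so the conditions (b) agree.

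A vector $w'$ as in Claim 4 must vanish on $\mathbb S$. Hence condition (c) of Theorem 2 says that the full sets span $\mathbb R^U$. Equivalently, for each $j$ the stable $j$-subsets of $U_j$ span $\mathbb R^{U_j}$. Since $x(U_j)\le j$ is valid, this is condition (c) above. □

Theorem 3 of [3] uses a connectivity hypothesis in place of (c). It also requires each vertex of $N(\mathcal S')\setminus U$ to increase $\alpha(U)$, which is stronger than (a). For instance, if $U$ is a wheel with five rim vertices, then (a) allows a vertex adjacent to the whole rim but not to the hub.

## 5. The complexity of separation

In the *separation problem* for a family of inequalities, we are given $G$, $\mathcal S$ and a rational point satisfying (1), (2) and the bounds. We ask whether the point violates some member of the family.

We reduce from the following problem:

> $(\ast)$ Given a graph $B$ and integers $r,t$, is there $X\subseteq V(B)$ with $|X|\ge t$ and $\alpha(X)\le r$?

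In the complement of $B$, this asks whether all cliques of size $r+1$ can be destroyed by deleting at most $|V(B)|-t$ vertices. That problem is $\Sigma_2^p$-complete by a theorem of Rutenburg [13]; see also [9, Theorem 6]. For each fixed $r\ge1$, problem $(\ast)$ is NP-hard, because vertex deletion is NP-hard for every nontrivial hereditary property [11].

**Theorem 6.** *The separation problems for the α-inequalities, the outer-set inequalities and the cell inequalities are $\Sigma_2^p$-complete, and remain so if each family is restricted to its facet-inducing members. For each fixed $k\ge1$, separating the outer-set inequalities with parameter $k$ is NP-complete. All of this holds even when $\mathcal S$ consists of one structure with two vertices.*

**Proof.** A nondeterministic machine with an NP oracle can guess the sets defining an inequality and compute the stability numbers involved. If needed, it also guesses affinely independent solutions certifying facetness. So the problems are in $\Sigma_2^p$. For fixed $k$, the conditions defining (9) can be checked in polynomial time, which gives membership in NP.

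Consider an instance of $(\ast)$ with $n=|V(B)|$, where we may assume $1\le r,t\le n$. Put $q=r+1$ and $\ell=n+1$. Take $\ell$ disjoint cycles of length $2q+1$, called $Q_0$ and $Q_u$ for $u\in V(B)$, and let $Z$ be the set of all their vertices. Fix distinct vertices $c,s\in Q_0$, and a stable set $Y_u\subseteq Q_u$ of size $q-1$ for each $u\in V(B)$.

Form $G_0$ from $B$ and the cycles by joining any two cycles completely, and joining each $u\in V(B)$ to all of $Z\setminus(Y_u\cup\{c\})$. Form $G$ by adding a vertex $s'$ with the same neighbors as $s$. The only structure is $S=\{s,s'\}$. Let
$$\varepsilon=\frac1{3\ell nq(q+1)},\qquad a=\frac{q-(t-1)\varepsilon}{\ell(2q+1)}.$$
Since $q\ge2$ and $(t-1)\varepsilon\le1/3$, we have $a\ge1/(3\ell)$. Therefore

$$a\ell\Big(2+\frac1q\Big)\le1\qquad\text{and}\qquad n\varepsilon\le\frac a{q(q+1)}. \tag{11}$$

Set $x^*=a$ on $Z$, $x^*=\varepsilon$ on $V(B)$, $x^*_{s'}=0$ and $y^*_S=a$. This point satisfies (1), (2) and the bounds. For $U\subseteq V(G_0)$, let $h(U)=\sum_{u\in U}x^*_u/\alpha_u$, where $\alpha_u$ is computed in $U$.

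**Claim 1:** *If the point violates a member of one of the three families, then $h(U)>1$ for some $U\subseteq V(G_0)$.* Consider an α-inequality. If $\mathcal S'=\emptyset$, its left-hand side is at most $h(U\setminus\{s'\})$, since deleting $s'$ increases no $\alpha_u$. If $\mathcal S'=\{S\}$, its left-hand side equals $h(U\cup\{s\})$.

For a cell inequality put $U=W\setminus\{s'\}$. Since $y^*_S=x^*(S)$ and $H-s'=G_0$, a violation gives $x^*(U)>\alpha^S(W)\ge\alpha(U)$. Thus $h(U)\ge x^*(U)/\alpha(U)>1$. Finally, every outer-set inequality is implied by a cell inequality.

**Claim 2:** *If $X\subseteq V(B)$, $\alpha(X)\le r$ and $U=Z\cup X$, then $\alpha_u=q$ for all $u\in U$, and $h(U)=1+(|X|-t+1)\varepsilon/q$.* A stable subset of $U$ meets at most one cycle. If it meets $X$, it is contained in $X\cup\{c\}$ or in some $Y_u\cup\{u\}$. So it has at most $q$ vertices. Each vertex of $U$ lies in a stable set of size $q$, either inside a cycle or of the form $Y_u\cup\{u\}$. The formula follows from $x^*(Z)=q-(t-1)\varepsilon$.

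**Claim 3:** *If $h(U)>1$, then $X=U\cap V(B)$ solves $(\ast)$.* For each of the $\ell$ cycles $Q$, put $\sigma(Q)=\sum_{u\in U\cap Q}1/\alpha_u$.

- If $Q\subseteq U$, then $\alpha_u\ge q$ on $Q$, so $\sigma(Q)\le2+1/q$.
- If $Q\not\subseteq U$, then $U\cap Q$ splits into two stable sets, each contributing at most $1$. So $\sigma(Q)\le2$.
- If $Q_0\subseteq U$ and $\alpha(X)>r$, then $\alpha_c\ge q+1$, so $\sigma(Q_0)\le2+1/q-1/(q(q+1))$.

Hence, unless $Z\subseteq U$ and $\alpha(X)\le r$, the inequalities (11) give
$$h(U)\le a\ell\Big(2+\frac1q\Big)-\frac a{q(q+1)}+n\varepsilon\le1.$$
So both conditions hold, and Claim 2 yields $|X|\ge t$.

**Claim 4:** *If $(\ast)$ has a solution, then the point violates a facet-inducing member of each family, and the outer-set member has $k=r$.* Let $X$ be an inclusionwise maximal solution and let $U=Z\cup X$. By Claim 2, the inequality $x(U)\le q$ is valid and violated.

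We check that it induces a facet of $STAB(G_0)$. Let $w'$ vanish on all stable sets attaining equality. By Lemma 2(ii), $w'$ is constant on each cycle, and hence zero on $Z$. The sets $Y_u\cup\{u\}$ show that it is zero on $X$. For $u\in V(B)\setminus X$, maximality gives $R\subseteq X$ with $|R|=r$ and $R\cup\{u\}$ stable. Comparing $R\cup\{c\}$ with $R\cup\{c,u\}$ gives $w'_u=0$.

Now let $I$ be a maximum stable set of $Q_0$ containing $s$. The set $I\cup\{s'\}$ shows that $x(U)\le q$ induces a facet of $STAB(G)$, and so of $P(G,\mathcal S)$ by Lemma 1(ii). Divided by $q$, it is an α-inequality.

Next take $\mathcal S'=\{S\}$ and $W=U\cup\{s'\}$. In $H$ the vertices $s$ and $s'$ are adjacent twins, so $\alpha^S(W)=q$. The set $(I\setminus\{s\})\cup\{s'\}$ shows that $x(W)\le q$ induces a facet of $STAB(H)$ and that $s,s'$ is an $S$-pair. By Corollary 2, the cell inequality $y_S+x(W\setminus S)\le q$ induces a facet. It is also the outer-set inequality with $T=W\setminus S$ and $k=r$, and its left-hand side at the given point is $x^*(U)>q$.

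The construction takes polynomial time, and Claims 1, 3 and 4 prove all the hardness statements. □

## 6. Concluding remarks

Apart from the bounds, every facet of $P(G,\mathcal S)$ is a stable set facet written in other coordinates. This includes the facets with negative coefficients on the $x$-variables, which in [3] did not appear to come from the stable set polytope. The negative terms are produced by the substitution $z(C_S)=y_S-x(S)+|S|$.

Two questions seem natural. The first is to characterize the instances for which the cell inequalities, together with (2) and the bounds, describe $P(G,\mathcal S)$. Corollary 3 gives one such class. The second concerns computation. By Theorem 6, none of the three separation problems is in NP unless the polynomial hierarchy collapses. It would therefore be useful to know which separation routines for $STAB(\Gamma)$ can be made to return inequalities that are constant on the attached cycles.
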